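# Copositive bounds and simplicial covers for fractional quadratic problems: the exponent is 1/5

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many simplices are needed when the doubly nonnegative relaxation of the Standard Fractional Quadratic Problem (StFQP) is applied to each member of a simplicial cover. We consider ratios of two convex quadratic forms in $n$ variables, both positive on the standard simplex, whose numerator varies there by at most a factor $n$. For every fixed relative tolerance, the worst-case number of possibly overlapping simplices needed to certify the optimal value is $n^{n/5+o(n)}$. The lower bound holds for positive-definite data and for every simplicial branching rule.

## 1 Introduction

Amaral, Bomze and Júdice [3] gave exact completely positive formulations for minimizing a ratio of quadratic functions over a polytope. Replacing the completely positive cone by the doubly nonnegative cone, they obtained a lower bound computable by Semidefinite Programming (SDP). They proposed to use it in branch-and-bound, and observed that under simplicial subdivision each node is again a StFQP. In this paper we ask how far this proposal can be taken when the simplices are chosen in the best possible way.

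Simplicial subdivision is an established tool in copositive optimization. Bundfuss and Dür [7] test copositivity by linear inequalities on each simplex. Sponsel, Bundfuss and Dür [17] and Tanaka and Yoshise [18] use sums of positive-semidefinite and nonnegative matrices, which is the dual form of the bound considered here. Ahmadi, Dash, Hua and Stellato [1] recently combined simplicial branching with SDP bounds in a framework of disjunctive certificates. For fractional problems, Gotoh and Konno [11] applied branch-and-bound to ratios of convex quadratics. More recent contributions are [12, 14].

Lower bounds valid for all branching rules are known for integer optimization with linear relaxations [9]. To the best of our knowledge, the literature does not determine the worst-case growth with $n$ of the number of simplices needed with doubly nonnegative bounds.

### 1.1 Contributions of the paper

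Let $N_g$ be the least number of subsimplices that cover the standard simplex and whose bounds are all at least $1/g$ times the optimal value. For large $n$ and each $g\ge1$ we construct positive-definite data with

$$N_g\ \ge\ (n/g^3)^{n/5}\,(3\ln^2 n)^{-n}.$$

For fixed $g$ this eventually exceeds $2^n$, the number of eigenvalue problems that solve the instance by complete enumeration.

We then show that the exponent $1/5$ is exact. Suppose that both forms are convex and positive on the simplex, and that the numerator varies there by a factor at most $\kappa$. For $0<\varepsilon\le1$ we prove

$$N_{1+\varepsilon}\ \le\ n^{n/5}\left(2\varepsilon^{-1}\ln (n\kappa)\right)^{O(n)}.$$

This second result is an existence statement for covers with overlaps. It does not provide a branching rule.

### 1.2 Outline of the paper

Section 2 states the problem and the model assumptions. Section 3 constructs the difficult instances, and Section 4 the covers of matching size. Conclusions are drawn in Section 5.

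### 1.3 Notation, matrix cones and probabilistic tools

We write $\mathbf e_i$ for the unit vectors, $\mathbf e$ for their sum, $\mathbf o$ for the zero vector, $E=\mathbf e\mathbf e^\top$ and $\Delta=\{\mathbf x\in\mathbb R^n_+:\mathbf e^\top\mathbf x=1\}$. For symmetric matrices, $A\bullet B=\operatorname{trace}(AB)$ and $A[\mathbf x]=\mathbf x^\top A\mathbf x$, and $A_J$ is a principal submatrix. The order $\ge$ is entrywise and $\succeq$ is the semidefinite order. The cones of positive-semidefinite (psd) and of nonnegative symmetric matrices are $\mathcal P$ and $\mathcal N$. The doubly nonnegative cone $\mathcal D=\mathcal P\cap\mathcal N$ has dual $\mathcal P+\mathcal N$.

The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_*$ is the sum of the singular values. We put $\ell=\ln n$. The letter $c$ denotes positive absolute constants, which may change from line to line.

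We use four known facts. In the first two, $G$ is an $m\times n$ matrix, $m\le n$, with independent $N(0,1/m)$ entries.

**(P1)** $\|G\|\le3\sqrt{n/m}$ with probability at least $1-\exp(-n/2)$ [8].

**(P2)** With probability at least $1-2\exp(-cm)$, we have $\frac12\|\mathbf x\|\le\|G\mathbf x\|\le\frac32\|\mathbf x\|$ for all $\mathbf x$ with at most $cm/\ell$ nonzero entries [5].

**(P3)** A 1-Lipschitz function of a standard Gaussian vector lies more than $u$ below its median with probability at most $\exp(-u^2/2)$ [13].

**(P4)** Let $X_i$ be $d_1\times d_2$ martingale differences with $\|X_i\|\le b$. Suppose that $\sum_i\mathbb E_{i-1}X_iX_i^\top$ and $\sum_i\mathbb E_{i-1}X_i^\top X_i$ have norm at most $v$. Then some partial sum has norm at least $u$ with probability at most $(d_1+d_2)\exp\left(-\frac{u^2/2}{v+bu/3}\right)$ [19, Corollary 1.3].

## 2 The Standard Fractional Quadratic Problem

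### 2.1 Problem formulation and model assumptions

We consider, for $n\ge3$,

$$\psi=\min\left\{\frac{\mathbf x^\top C\mathbf x}{\mathbf x^\top B\mathbf x}:\mathbf x\in\Delta\right\}\tag{1}$$

under the assumptions

$$B,C\in\mathcal P,\qquad B[\mathbf x]>0\ \text{ and }\ C[\mathbf x]>0\ \text{ on }\Delta,\qquad \max_\Delta C[\mathbf x]\le\kappa\min_\Delta C[\mathbf x].\tag{2}$$

If $B$ is positive-definite (pd), a minimizer with minimal support $J$ is a positive eigenvector of the pencil $(C_J,B_J)$. Its eigenvalue is simple, since otherwise the support could be reduced within the eigenspace. Hence $2^n-1$ eigenvalue problems determine $\psi$; compare [16].

### 2.2 Lower bounds on simplicial covers

A *cell* is a simplex $S=V\Delta$, where $V$ is nonsingular with columns in $\Delta$. The restriction of (1) to $S$ is a StFQP, and the bound of [3, equation (26)] for it is

$$\psi_{\rm cop}(S)=\inf\{(V^\top CV)\bullet Y:(V^\top BV)\bullet Y=1,\ Y\in\mathcal D\}.\tag{3}$$

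Let the columns of $W$ be positive multiples of those of $V$. Since $\mathcal D$ is invariant under positive diagonal scaling,

$$W^\top(C-\mu B)W\in\mathcal P+\mathcal N\quad\Longrightarrow\quad\psi_{\rm cop}(S)\ge\mu,\tag{4}$$

$$Y\in\mathcal D,\quad X=WYW^\top,\quad B\bullet X>0\quad\Longrightarrow\quad\psi_{\rm cop}(S)\le\frac{C\bullet X}{B\bullet X}.\tag{5}$$

For $g\ge1$, let $N_g(C,B)$ be the least number of cells that cover $\Delta$ and satisfy $\psi_{\rm cop}(S)\ge\psi/g$. Consider a simplicial branch-and-bound method that discards a cell once its bound (3) reaches $1/g$ times the incumbent value. Its leaves form such a cover, whatever the branching rule and the incumbents are.

## 3 Instances that require many simplices

In this section $n$ exceeds a sufficiently large absolute constant. All estimates are uniform in $g$.

### 3.1 Formulation

Given $g\ge1$, put

$$\beta=\ell\sqrt g,\qquad t=\ell^2\left(\frac{g^3}{n}\right)^{1/5},\qquad m=\left\lceil\frac{\beta^4\ell^3}{t^4}\right\rceil=\left\lceil\frac{tn}{\beta^2\ell}\right\rceil.\tag{6}$$

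We aim at $N_g\ge(3t)^{-n}$. This is trivial for $t>1/3$ (take $B=C=I$), so assume $t\le1/3$. Then $\ell^7\le m\le n/\ell^3$. Let $G_1,G_2$ be independent $m\times n$ matrices with independent $N(0,1/m)$ entries, and define the pd matrices

$$C=G_1^\top G_1+\tfrac1m(E+I),\qquad B=G_2^\top G_2+\tfrac1m(E+I).\tag{7}$$

Let $r=\lfloor cm/\ell\rfloor$ be the sparsity in (P2). Split a vector $\mathbf x$ into blocks of $r$ entries, in order of decreasing magnitude. The Euclidean norms of all blocks but the first sum to at most $\|\mathbf x\|_1/\sqrt r$. So, with probability tending to one,

$$\tfrac12\|\mathbf x\|-\tfrac{2}{\sqrt r}\|\mathbf x\|_1\le\|G_i\mathbf x\|\le\tfrac32\left(\|\mathbf x\|+\tfrac1{\sqrt r}\|\mathbf x\|_1\right)\quad\text{for all }\mathbf x\text{ and }i=1,2.\tag{8}$$

On $\Delta$ this gives $1/m\le C[\mathbf x]\le11$ and

$$B[\mathbf x]=O(\|\mathbf x\|^2+\ell/m)=O(\|G_1\mathbf x\|^2+\ell/m)=O(\ell)\,C[\mathbf x].$$

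Thus (8) implies (2) with $\kappa=n$, and $\psi\ge c/\ell$.

### 3.2 Cells of large volume

Let

$$\mathcal W=\{W\in\mathbb R^{n\times n}:W\ge O,\ W^\top\mathbf e\le\mathbf e,\ W\mathbf e\le2\ell\,\mathbf e\}.$$

By the Schur test, $\|W\|\le\sqrt{2\ell}$ on $\mathcal W$. We first show that a small cover contains a cell generated by a member of $\mathcal W$ with large singular values. Counting simplices by volume is classical for the cube; see [6] and the references there.

**Lemma 1** *If fewer than $(3t)^{-n}$ cells cover $\Delta$, then positive multiples of the vertices of one of them form a matrix $W\in\mathcal W$ with $\|W\|_*\ge tn$.*

**Proof.** A coordinate of a uniform point of $\Delta$ exceeds $u$ with probability $(1-u)^{n-1}$. Hence $\mathcal T=\{\mathbf x\in\Delta:\mathbf x\le\frac{2\ell}n\mathbf e\}$ has at least half the volume of $\Delta$. Some cell $S=V\Delta$ therefore satisfies $\operatorname{vol}(S\cap\mathcal T)\ge\frac12(3t)^n\operatorname{vol}\Delta$.

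Let $\bar{\mathbf y}$ maximize $\sum_j\ln y_j$ over the convex set $\{\mathbf y\in\Delta:V\mathbf y\in\mathcal T\}$. By optimality, $\sum_jy_j/(n\bar y_j)\le1$ on this set. So $\widehat W=V\operatorname{Diag}(n\bar{\mathbf y})$ maps $\operatorname{conv}(\mathbf o,\Delta)$ onto a set containing $\operatorname{conv}(\mathbf o,S\cap\mathcal T)$. It follows that $|\det\widehat W|\ge\frac12(3t)^n$.

Put $W=V\operatorname{Diag}(\min\{1,n\bar y_j\})$. Then $W\in\mathcal W$, because $W\mathbf e\le nV\bar{\mathbf y}\le2\ell\mathbf e$. Since $\prod_j\max\{1,n\bar y_j\}\le\exp(n)$, we have $|\det W|\ge t^n$. The arithmetic-geometric mean inequality for the singular values gives the result. □

### 3.3 Feasible points for the relaxation

Adding a small multiple of $E$ to a psd matrix with small off-diagonal entries makes it doubly nonnegative. Bandeira, Kunisky and Wein [4] used this device for nonnegative principal component analysis. Here we need such a matrix for all cells of Lemma 1 simultaneously, including cells that depend on the data.

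Let $\eta=6\sqrt{\ell/m}$ and

$$\mathcal Z=\{Z\in\mathbb R^{m\times n}:\|Z\|\le3\sqrt{n/m},\ Z^\top Z+\eta E\ge O\},$$

$$\Phi(W)=\max_{Z\in\mathcal Z}\left(\|G_2WZ^\top\|_F-\beta\|G_1WZ^\top\|_F\right).$$

**Lemma 2** *With probability tending to one, $\Phi(W)\ge tn/(32\sqrt m)$ for all $W\in\mathcal W$ with $\|W\|_*\ge tn$.*

**Proof.** First fix $W\in\mathcal W$ with $\|W\|_*\ge tn/2$. Write $W=\Gamma U$ with $\Gamma$ psd and $U$ orthogonal, and take $Z=G_2U$. This matrix has the law of $G_2$. By (P2), its columns have norm at most 2 with probability tending to one. Given one such column, its inner product with another column is below $-\eta$ with probability at most $\exp(-\eta^2m/8)=n^{-9/2}$. Together with (P1), this shows that $Z\in\mathcal Z$ with probability tending to one.

We have $WZ^\top=\Gamma G_2^\top$. The trace of $G_2\Gamma G_2^\top$ has mean $\|W\|_*$ and variance at most $2\|W\|_*^2/m$. Hence, with probability tending to one,

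$$\|G_2WZ^\top\|_F\ge\frac{\operatorname{trace}(G_2\Gamma G_2^\top)}{\sqrt m}\ge\frac{\|W\|_*}{2\sqrt m}.$$

On the other hand, $\mathbb E\|G_1\Gamma G_2^\top\|_F^2=\|\Gamma\|_F^2\le\sqrt{2\ell}\,\|W\|_*$, and (6) gives $\|W\|_*\ge\beta^2\ell m/4$. By Markov's inequality, $\beta\|G_1WZ^\top\|_F\le\|W\|_*/(4\sqrt m)$ with probability tending to one. So the median of $\Phi(W)$ is at least $tn/(8\sqrt m)$.

As a function of the standard Gaussian vector $\sqrt m\,(G_1,G_2)$, the quantity $\Phi(W)$ has Lipschitz constant at most $6\beta\sqrt{2\ell n}/m$. Thus (P3) and (6) give

$$\mathbb P\left(\Phi(W)<\frac{tn}{16\sqrt m}\right)\le\exp\left(-\frac{c\,t^2nm}{\beta^2\ell}\right)\le\exp\left(-\frac{c\,n\beta^2\ell^2}{t^2}\right).\tag{9}$$

Let $s=\lceil(576\beta/t)^2\rceil$, so that $s\le r$. At most $(n+1)^{sn}=\exp(O(n\beta^2\ell/t^2))$ members of $\mathcal W$ have all entries in $\frac1s\mathbb Z$. With probability tending to one, (8) holds and none of these matrices with $\|W\|_*\ge tn/2$ falls under the event in (9).

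Now take any $W$ as in the statement, and round its entries down to multiples of $1/s$ to obtain $W_0\in\mathcal W$. Each column of $W-W_0$ has $\ell_1$-norm at most 1 and entries at most $1/s$, hence Euclidean norm at most $1/\sqrt s$. Therefore $\|W_0\|_*\ge tn-n/\sqrt s\ge tn/2$. By (8), $\|G_i(W-W_0)\|_F\le3\sqrt{n/s}$. Consequently

$$\Phi(W)\ge\Phi(W_0)-\frac{18\beta n}{\sqrt{sm}}\ge\frac{tn}{32\sqrt m}.\qquad\square$$

**Theorem 1** *There is $n_0$ such that, for all $n\ge n_0$ and $g\ge1$, some pd matrices $B,C$ satisfy (2) with $\kappa=n$ and*

$$N_g(C,B)\ge(n/g^3)^{n/5}(3\ln^2n)^{-n}.$$

**Proof.** Choose (7) so that (8) and the conclusion of Lemma 2 hold. Given a cover by fewer than $(3t)^{-n}$ cells, take $S$ and $W$ from Lemma 1, and let $Z$ attain $\Phi(W)$. Put $Y=Z^\top Z+\eta E\in\mathcal D$ and $X=WYW^\top$. Then

$$B\bullet X\ge\|G_2WZ^\top\|_F^2\ge\max\left\{\beta^2\|G_1WZ^\top\|_F^2,\ \frac{t^2n^2}{1024\,m}\right\}.$$

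As $X\ge O$ and $W^\top\mathbf e\le\mathbf e$, we have $I\bullet X\le E\bullet X\le Y[\mathbf e]=O(\eta n^2)$. Also $\|W\mathbf e\|_1\le n$ and $\|W\mathbf e\|^2\le2\ell n$, so (8) gives $\|G_1W\mathbf e\|^2=O(\ell n^2/m)$. Hence

$$C\bullet X=\|G_1WZ^\top\|_F^2+O(\eta\ell n^2/m).$$

By (5) and (6),

$$\psi_{\rm cop}(S)\le\beta^{-2}+O(\eta\ell/t^2)=O(\beta^{-2})=O\left(\frac1{g\ell^2}\right).$$

Since $\psi\ge c/\ell$, this is less than $\psi/g$ for large $n$. □

Theorem 1 also covers the eigenvalue complementarity application in [3, Section 4.2]. The largest complementary eigenvalue of the pair $(B,C)$ is $1/\psi$, and its relaxation on a cell $S$ has value $1/\psi_{\rm cop}(S)$.

## 4 Covers of matching size

Fix $0<\varepsilon\le1$, and put $\delta=\varepsilon/12$ and $\lambda=2\varepsilon^{-1}\ln(n\kappa)\ge2$. We write $u\lesssim v$ for $u\le\lambda^cv$. The parameters of Section 3 are no longer in force.

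Call a set $\mathcal H$ *$(F,b)$-admissible* if $(b+\mathbf h_i^\top F\mathbf h_j)_{i,j}\in\mathcal P+\mathcal N$ for every finite list of points $\mathbf h_i\in\mathcal H$. The property passes to $\operatorname{conv}\mathcal H$, because $\mathcal P+\mathcal N$ is preserved by congruence with nonnegative matrices. It persists when $b$ increases, or when $F$ increases in the semidefinite order. Scaling $\mathcal H$ by $\alpha$ replaces $b$ by $\alpha^2b$.

### 4.1 A local consequence of copositivity

We first replace the quadratic form, near a given point, by a minorant whose spectrum and diagonal are controlled and whose trace is essentially positive. Step 1 below is the rounding argument of Nemirovski, Roos and Terlaky [15]. Step 2 is a form of outlier removal [10], applied to ridge leverage scores [2].

**Lemma 3** *Let $A,M$ be symmetric matrices indexed by $J_0\subseteq\{1,\dots,n\}$, with $-M\preceq A\preceq M\preceq2n\kappa I$ and*

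$$(A+\delta M)[\mathbf h]\ge-2/\delta\quad\text{for all }\mathbf h\ge-\mathbf e.\tag{10}$$

*Then there are $J\subseteq J_0$ with $|J_0\setminus J|\le n/\lambda$, numbers $m\in[1,n+1]$ and $0<\theta\lesssim1/n$, and symmetric matrices $K,L$ indexed by $J$ such that, with $\gamma=6/\delta$ and $\nu=\theta m/n$,*

$$(A+4\delta M)_J\succeq K+\delta L,\qquad-\gamma L\preceq K\preceq\gamma L,\qquad O\preceq L\preceq\theta I,$$

$$L_{ii}\lesssim\nu\ \text{ for all }i\in J,\qquad\operatorname{trace}K\ge\delta\theta(m/2-1).$$

**Proof.** We take $\theta=\lambda^{c_1}/n$ with a large absolute constant $c_1$. The other exponents in this proof do not depend on $c_1$. Let $A_1=A+\delta M$.

*Step 1: negative eigenvalues.* Let $Y$ be psd with all $Y_{ii}\le1$. Write $Y=UU^\top$ with $U^\top A_1U$ diagonal. For a uniform sign vector $\boldsymbol\xi$ we always have $A_1[U\boldsymbol\xi]=A_1\bullet Y$. By Hoeffding's inequality, $\|U\boldsymbol\xi\|_\infty^2\le2\ln(4n)$ with positive probability. So (10) implies $A_1\bullet Y\ge-\frac4\delta\ln(4n)$.

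This SDP in $Y$ is strictly feasible. Duality yields $\mathbf d\ge\mathbf o$ with $A_1+\operatorname{Diag}\mathbf d\succeq O$ and $\mathbf e^\top\mathbf d\le\frac4\delta\ln(4n)$. For large $c_1$, the set $J_1=\{i:d_i\le\theta\}$ omits at most $n/(2\lambda)$ indices, and $(A_1)_{J_1}\succeq-\theta I$.

*Step 2: the matrix $L$.* Put $\omega_0=\ln(1+2n^2\kappa)$, $\mu=2\lambda\ln(1+n\omega_0)$ and $f(J)=\ln\det(I+M_J/\theta)\le n\omega_0$. Choose $J\subseteq J_1$ to minimize

$$\ln(1+f(J))+\mu|J_1\setminus J|/n.$$

Comparison with $J_1$ shows that $|J_1\setminus J|\le n/(2\lambda)$. From now on all matrices are restricted to $J$. Define

$$L=\theta M(\theta I+M)^{-1},\qquad m=1+\theta^{-1}\operatorname{trace}L.$$

Then $O\preceq L\preceq M$ and $L\preceq\theta I$. Since $(I+M/\theta)^{-1}=I-L/\theta$, Cramer's rule gives

$$f(J)-f(J\setminus\{i\})=-\ln(1-L_{ii}/\theta)\ge L_{ii}/\theta.$$

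By minimality of $J$ and concavity of the logarithm, the left-hand side is at most $\mu(1+f(J))/n$. Apply $\ln(1+x)\le(1+\ln(1+x))\frac{x}{1+x}$ to the eigenvalues of $M/\theta$. This gives $f(J)\le(1+\omega_0)(m-1)$, and hence $L_{ii}\lesssim\nu$.

*Step 3: the matrix $K$.* The matrix $A_2=A+2\delta M$ satisfies $-2M\preceq A_2\preceq2M$ and $A_2+2\theta I\succeq\delta(M+\theta I)$. Define $T\preceq A_2$ by

$$T[\mathbf h]=\min_{\mathbf z}\left\{A_2[\mathbf z]+2\theta\|\mathbf h-\mathbf z\|^2\right\}.\tag{11}$$

The minimizer is $\mathbf z=\mathbf h-T\mathbf h/(2\theta)$.

With $\mathbf v=\theta(\theta I+M)^{-1}\mathbf h$ and $\mathbf w=\mathbf h-\mathbf v$ we have $L[\mathbf h]=M[\mathbf v]+\theta\|\mathbf w\|^2$. The choice $\mathbf z=\mathbf v$ shows that $T\preceq2L$. For $\mathbf z=\mathbf v+\mathbf u$ and $r=((M+\theta I)[\mathbf u])^{1/2}$, the expression in (11) equals

$$A_2[\mathbf v]+2\theta\|\mathbf w\|^2+2\mathbf u^\top(A_2\mathbf v-2\theta\mathbf w)+(A_2+2\theta I)[\mathbf u]\ \ge\ -2L[\mathbf h]-4r\sqrt{L[\mathbf h]}+\delta r^2.$$

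Minimizing over $r$, we obtain $-\frac5\delta L\preceq T\preceq\frac5\delta L$. So $K=T+\delta L$ satisfies the required semidefinite inequalities.

*Step 4: the trace.* We can write $T=L^{1/2}\Omega L^{1/2}$ with $\|\Omega\|\le5/\delta$. Thus $|T_{ij}|\lesssim\nu$ and $(T^2)_{ii}\lesssim\theta\nu$. Let $p=m/(4n)\le1/2$. Let the coordinates of $\boldsymbol\xi$ be independent, equal to $1/p-1$ with probability $p$ and to $-1$ otherwise.

Each coordinate of $T\boldsymbol\xi/\theta$ is a sum of independent centered terms. Their sizes and their total variance are $\lesssim\nu/(p\theta)=4$. By (P4), a union bound and integration of the tail, $\mathbb E(1+\|T\boldsymbol\xi\|_\infty/\theta)^2\lesssim1$.

For $\mathbf h=\boldsymbol\xi$, the minimizer in (11) satisfies $\mathbf z\ge-(1+\|T\boldsymbol\xi\|_\infty/\theta)\mathbf e$ and $T[\boldsymbol\xi]\ge A_1[\mathbf z]$. By (10) and homogeneity,

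$$\tfrac{1-p}{p}\operatorname{trace}T=\mathbb E\,T[\boldsymbol\xi]\ge-\lambda^c.$$

For large $c_1$ this gives $\operatorname{trace}T\ge-\delta\theta m/2$. Adding $\delta\operatorname{trace}L=\delta\theta(m-1)$ completes the proof. □

### 4.2 An admissible polytope with few vertices

The next lemma collects the concentration estimates that we need.

**Lemma 4** *Let $1\le m\le n+1$. Let $\boldsymbol\phi$ be uniform on a list of $n$ vectors in $\mathbb R^n$, with $\mathbb E\boldsymbol\phi=\mathbf o$, $\|\boldsymbol\phi\|\lesssim1$ and $\|\mathbb E\boldsymbol\phi\boldsymbol\phi^\top\|\lesssim1/m$. Let $\boldsymbol\phi_{ar}$, $a\ge1$, $1\le r\le s$, be independent copies. Each of the following holds with probability at least $1-n^{-10}$.*

*(a) For fixed $|b_r|,|b'_r|\le2$, the vectors $\mathbf u=s^{-1/2}\sum_rb_r\boldsymbol\phi_{1r}$ and $\mathbf u'=s^{-1/2}\sum_rb'_r\boldsymbol\phi_{2r}$ satisfy $\|\mathbf u\|\lesssim1$ and $|\mathbf u^\top\mathbf u'|\lesssim m^{-1/2}+s^{-1}$.*

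*(b) For $k\le m$, the matrix $U$ with columns $s^{-1/2}\sum_r\boldsymbol\phi_{ar}$, $a\le k$, satisfies*

$$\left\|U^\top U-(\mathbb E\|\boldsymbol\phi\|^2)I\right\|\lesssim\sqrt{k/m}+s^{-1/2}.$$

**Proof.** In each application below, (P4) bounds all partial sums by $\lambda^c(b+\sqrt v)$, except with probability $n^{-13}$.

(a) First, $\|\mathbf u\|\lesssim1$. Next, $|\mathbf u^\top\boldsymbol\phi|\lesssim m^{-1/2}+s^{-1/2}$ for each of the $n$ values of $\boldsymbol\phi$. Given such a $\mathbf u$, the terms of $\mathbf u^\top\mathbf u'$ have size $\lesssim(sm)^{-1/2}+s^{-1}$ and total variance $\lesssim1/m$. A last application of (P4) proves (a).

(b) List the matrices $s^{-1/2}\boldsymbol\phi_{ar}\mathbf e_a^\top$ as $X_1,X_2,\dots$, with partial sums $U_i$. Here $b,v\lesssim1$, so all $\|U_i\|$ are at most some fixed $R\lesssim1$. Now

$$U^\top U=\sum_iX_i^\top X_i+Y+Y^\top,\qquad Y=\sum_iU_{i-1}^\top X_i.$$

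The first sum is diagonal, and its diagonal entries are within $\lambda^cs^{-1/2}$ of $\mathbb E\|\boldsymbol\phi\|^2$. Stop the martingale $Y$ once $\|U_i\|>R$. Its increments then have norm $\lesssim s^{-1/2}$. With $\Sigma=\mathbb E\boldsymbol\phi\boldsymbol\phi^\top$, their two conditional second moments are

$$s^{-1}U_{i-1}^\top\Sigma U_{i-1}\quad\text{and}\quad s^{-1}\operatorname{trace}(U_{i-1}^\top\Sigma U_{i-1})\,\mathbf e_a\mathbf e_a^\top.$$

Both sums over $i$ have norm $\lesssim k/m$, so (P4) gives the claim. □

We now sample groups of coordinates and place a Hadamard cross-polytope in each group. The resulting set is admissible by an entrywise argument when $m$ is small, and by a spectral argument when $m$ is large. Up to powers of $\lambda$, the two arguments give cubes of radius $m^{-1/4}$ and $m/n$. These agree at $m=n^{4/5}$.

**Proposition 4.1** *In the situation of Lemma 3, there is an $((A+4\delta M)_J,\delta)$-admissible set $\mathcal H\subset\mathbb R^J$ with $|\mathcal H|\lesssim n$ such that*

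$$\mathbf h\ge-\tfrac12\mathbf e\ \text{ and }\ \|\mathbf h\|_1\le n\ \text{ on }\mathcal H,\qquad[-t,t]^J\subseteq\operatorname{conv}\mathcal H,\qquad t=\lambda^{-c}n^{-1/5}.$$

**Proof.** Pad $K$ and $L$ with zeros to order $n$. It suffices to find a $(K+\delta L,\lambda^c)$-admissible set of $\lesssim n$ points in $\mathbb R^n$, with $\mathbf h\ge-\lambda^c\mathbf e$ and $\|\mathbf h\|_1\lesssim n$, whose hull contains a centered cube of radius $\gtrsim n^{-1/5}$. We then divide by a power of $\lambda$ and project onto $\mathbb R^J$.

Let $\Lambda=\lambda^{c_2}$, where $c_2$ is a large absolute constant. The exponents in the probabilistic estimates below do not depend on $c_2$. If $n\le\Lambda^{10}$, the points $\pm\mathbf e_i$ suffice. Otherwise put

$$(s_0,\tau)=\begin{cases}\left(\Lambda^2\sqrt m,\ \Lambda^{-1}\right)&\text{if }m\le n^{4/5},\\[2pt] \left(\Lambda^2n/m,\ \Lambda^{-1}\sqrt{m/n}\right)&\text{if }m>n^{4/5}.\end{cases}$$

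Let $s\in[s_0,2s_0)$ be a power of two, $H$ a Hadamard matrix of order $s$, and $k=\lceil3n\ell/s\rceil$. Then $s\le n$, $ks\le4n\ell$ and $\tau\le1$.

*Construction.* Draw independent uniform indices $i(a,r)\in\{1,\dots,n\}$ for $a\le k$ and $r\le s$. Let $\boldsymbol\omega=\sum_{a,r}\mathbf e_{i(a,r)}$. With probability at least $1-2n^{-2}$ we have $1\le\omega_i\lesssim1$ for all $i$. For the $2ks\le n^2$ labels $\alpha=(a,j,\pm)$, $j\le s$, define

$$\mathbf h_\alpha=k\sum_r(1\pm\tau H_{jr})\,\mathbf e_{i(a,r)}-\boldsymbol\omega.$$

These points satisfy $\mathbf h_\alpha\ge-\boldsymbol\omega$ and $\|\mathbf h_\alpha\|_1\le3ks$.

The rows of $H$ are orthogonal and have length $\sqrt s$. Together with their negatives, they therefore have a convex hull containing the unit ball. Averaging over $a$ shows that $\operatorname{conv}\{\mathbf h_\alpha\}$ contains $\tau\sum_{a,r}u_{ar}\mathbf e_{i(a,r)}$ whenever all $|u_{ar}|\le s^{-1/2}$. Every index has been drawn, so the hull contains the centered cube of radius

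$$\tau/\sqrt s\ \ge\ \tfrac12\Lambda^{-2}n^{-1/5}.$$

*Centering.* Write $\mathbf h_\alpha=k\sqrt s\,\mathbf v_\alpha+\mathbf p_\alpha$, where $\mathbf v_\alpha=\mathbf z_a\pm\tau\mathbf w_{aj}$ and

$$\mathbf z_a=\frac1{\sqrt s}\sum_r\left(\mathbf e_{i(a,r)}-\tfrac1n\mathbf e\right),\qquad\mathbf w_{aj}=\frac1{\sqrt s}\sum_rH_{jr}\left(\mathbf e_{i(a,r)}-\tfrac1n\mathbf e\right).$$

Then $\|\mathbf p_\alpha\|_\infty\lesssim1$, so $|\mathbf p_\alpha^\top L\mathbf p_{\alpha'}|\lesssim\theta n\lesssim1$. We claim that, for a suitable draw,

$$\{\mathbf v_\alpha\}\ \text{ is }(K/\nu,\ \lambda^cs/m)\text{-admissible.}\tag{12}$$

Suppose this holds. Then $\{k\sqrt s\,\mathbf v_\alpha\}$ is $(K,\lambda^c)$-admissible, as $\nu k^2s^2/m=\theta(ks)^2/n\lesssim1$. From $-\gamma L\preceq K\preceq\gamma L$ and the Cauchy–Schwarz inequality,

$$(K+\delta L)[\mathbf v+\mathbf p]\ge K[\mathbf v]-\lambda^cL[\mathbf p]\quad\text{for all }\mathbf v,\mathbf p.$$

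Apply this to $\mathbf v=k\sqrt s\sum y_\alpha\mathbf v_\alpha$ and $\mathbf p=\sum y_\alpha\mathbf p_\alpha$ with arbitrary real $y_\alpha$. The result is a semidefinite inequality between three matrices indexed by the labels, and the last of them has entries of size $\lesssim1$. Hence $\{\mathbf h_\alpha\}$ is $(K+\delta L,\lambda^c)$-admissible, as required.

*Proof of (12).* Write $K/\nu=F_1-F_2$ with $F_1=(K+\gamma L)/\nu$ and $F_2=\gamma L/\nu$. Both lie between $O$ and $2\gamma L/\nu$. So for $F\in\{F_1,F_2\}$ and uniform $i$, the vector $\boldsymbol\phi=F^{1/2}(\mathbf e_i-\mathbf e/n)$ satisfies the hypotheses of Lemma 4. The difference of the two values of $\mathbb E\|\boldsymbol\phi\|^2$ is

$$\frac1\nu\left(\frac{\operatorname{trace}K}{n}-K[\mathbf e/n]\right)\ge\frac\delta2-\frac{\delta+\gamma}m.\tag{13}$$

We use Lemma 4 only $O(n^4)$ times. With positive probability all its conclusions hold together with the bounds on $\boldsymbol\omega$.

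Suppose first that $m\le n^{4/5}$. If $\alpha,\alpha'$ belong to different groups $a$, part (a) gives $|\mathbf v_\alpha^\top K\mathbf v_{\alpha'}|/\nu\lesssim m^{-1/2}$. If they belong to the same group, use (13), part (b) with a single column, and the norm bound of part (a). For large $c_2$ these give

$$\frac{\mathbf v_\alpha^\top K\mathbf v_{\alpha'}}\nu\ge\frac\delta2-\lambda^c\left(m^{-1/2}+s^{-1/2}+\tau\right)\ge-\lambda^cm^{-1/2}.$$

As $m^{-1/2}\le s/m$, the matrix required in (12) belongs to $\mathcal N$.

Suppose now that $m>n^{4/5}$. Then $k/m\lesssim\Lambda^{-2}$, $s^{-1/2}\le2/\Lambda$ and $m>\Lambda$. For a real vector $\mathbf y=(y_\alpha)$ put

$$\sigma_a=\sum_{j,\pm}y_{a,j,\pm},\qquad\mathbf z=\sum_a\sigma_a\mathbf z_a,\qquad\mathbf w=\sum_{a,j}(y_{a,j,+}-y_{a,j,-})\mathbf w_{aj}.$$

For large $c_2$, part (b) and (13) give $K[\mathbf z]/\nu\ge\frac\delta4\|\boldsymbol\sigma\|^2$ and $L[\mathbf z]/\nu\lesssim\|\boldsymbol\sigma\|^2$.

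The vector $\mathbf w$ is the orthogonal projection onto $\mathbf e^\perp$ of a sum $\sum b_{ar}\mathbf e_{i(a,r)}$. Since $H/\sqrt s$ is orthogonal, $\sum b_{ar}^2\le2\|\mathbf y\|^2$. So $\|\mathbf w\|^2\le2\|\boldsymbol\omega\|_\infty\|\mathbf y\|^2$, and

$$L[\tau\mathbf w]/\nu\lesssim\tau^2\frac nm\|\mathbf y\|^2=\Lambda^{-2}\|\mathbf y\|^2.$$

Therefore

$$\frac1\nu K\Big[\sum_\alpha y_\alpha\mathbf v_\alpha\Big]=\frac{K[\mathbf z+\tau\mathbf w]}\nu\ge\frac\delta4\|\boldsymbol\sigma\|^2-\frac{\lambda^c}\Lambda\left(\|\boldsymbol\sigma\|^2+\|\mathbf y\|^2\right)\ge\frac\delta8\left(\|\boldsymbol\sigma\|^2-\|\mathbf y\|^2\right).$$

The last form in $\mathbf y$ has a nonnegative matrix, and the inequality holds for all real $\mathbf y$. Thus $(\mathbf v_\alpha^\top K\mathbf v_{\alpha'})\in\mathcal P+\mathcal N$, which proves (12). □

### 4.3 Construction of the cover

**Theorem 2** *There is an absolute constant $c$ such that, under the model assumptions (2) and for $0<\varepsilon\le1$,*

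$$N_{1+\varepsilon}(C,B)\le n^{n/5}\left(\frac{2\ln(n\kappa)}\varepsilon\right)^{cn}.$$

**Proof.** Scale $C$ so that $1\le C[\mathbf x]\le\kappa$ on $\Delta$. Put

$$A=C-\psi B,\qquad M=C+\psi B,\qquad F=A+4\delta M=(1+\tfrac\varepsilon3)C-(1-\tfrac\varepsilon3)\psi B.$$

Then $A$ is copositive, $-M\preceq A\preceq M$, $M_{ii}\le2\kappa$ and $|F_{ij}|\le4\kappa$.

We cover $\{\mathbf x\in[0,1]^n:x_n=1\}$ by $(F,0)$-admissible simplices of dimension $n-1$ in $\Pi=\{\mathbf x\in\mathbb R^n_+:x_n=1\}$. Doing the same for the other coordinates and normalizing the vertices gives a cover of $\Delta$ by cells. By (4), each of them has $\psi_{\rm cop}(S)\ge\frac{3-\varepsilon}{3+\varepsilon}\psi\ge\psi/(1+\varepsilon)$.

*Coarse boxes.* Let $\rho$ be the largest power of two not exceeding $\delta/(60n^2\kappa)$, so that $\ln(1/\rho)=O(\lambda)$. Split each of the first $n-1$ coordinates into the intervals $[0,\rho],[\rho,2\rho],[2\rho,4\rho],\dots,[\frac12,1]$. This gives $\lambda^{O(n)}$ boxes.

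Fix one box $Q$. Let $J_0$ consist of the indices $i<n$ whose interval is not $[0,\rho]$. Let $\mathbf a$ minimize $M[\mathbf x]$ over $Q$, and put $q=M[\mathbf a]\ge1$. Define $D:\mathbb R^{J_0}\to\mathbb R^n$ by $D\mathbf h=\sum_{i\in J_0}a_ih_i\mathbf e_i$. For $\mathbf h\ge-\mathbf e$, copositivity gives

$$0\le A[\mathbf a+D\mathbf h]\le q+2\sqrt{qM[D\mathbf h]}+A[D\mathbf h]\le2q/\delta+(A+\delta M)[D\mathbf h].$$

So Lemma 3 and Proposition 4.1 apply to $D^\top AD/q$ and $D^\top MD/q$. They provide $J$, $t$ and $\mathcal H$ such that $D\mathcal H$ is $(F,\delta q)$-admissible.

*Fine boxes.* The side of $Q$ in a direction $i\in J_0$ has length at most $a_i\le1$. Divide $Q$ into boxes with sides at most $ta_i/2$ for $i\in J$, and at most $\rho$ otherwise. Their number is at most

$$\lceil2/t\rceil^n\rho^{-n/\lambda}\le n^{n/5}\lambda^{O(n)}.$$

It remains to cover each such box $Q'$ by $\lambda^{O(n)}$ admissible simplices.

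Let $\bar{\mathbf x}$ minimize $F[\mathbf x]$ over $Q'$. Then $F[\bar{\mathbf x}]\ge4\delta M[\bar{\mathbf x}]\ge4\delta q$. Obtain $\hat{\mathbf x}$ from $\bar{\mathbf x}$ by lowering each coordinate outside $J$ to its least value on $Q'$. Let $P$ be the convex hull of the $\lesssim n$ points

$$\hat{\mathbf x}+D\mathbf h\quad(\mathbf h\in\mathcal H),\qquad\hat{\mathbf x}+2n\rho\,\mathbf e_i\quad(i\notin J,\ i<n).$$

These lie in $\Pi$, since $\bar x_i\ge a_i/2$ for $i\in J$.

Every $\mathbf x\in Q'$ has the form

$$\mathbf x=\hat{\mathbf x}+\tfrac12D\mathbf h+\sum_{i\notin J,\ i<n}u_i\,2n\rho\,\mathbf e_i,\qquad\mathbf h\in[-t,t]^J,\quad0\le u_i\le\tfrac1{2n}.$$

As $\hat{\mathbf x}\in P$, it follows that $Q'\subseteq P$.

*Admissibility.* Each generator of $P-\bar{\mathbf x}$ equals $D\mathbf h+\mathbf f$, with $\mathbf h\in\mathcal H\cup\{\mathbf o\}\subseteq\operatorname{conv}\mathcal H$, $\|D\mathbf h\|_1\le n$ and $\|\mathbf f\|_1\le3n\rho$. The terms $\mathbf f$ change each product with respect to $F$ by at most $60\kappa n^2\rho\le\delta q$. Hence $P-\bar{\mathbf x}$ is $(F,2\delta q)$-admissible, and so $(F,F[\bar{\mathbf x}])$-admissible. The identity

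$$\mathbf x^\top F\mathbf x'=F[\bar{\mathbf x}]+(\mathbf x-\bar{\mathbf x})^\top F(\mathbf x'-\bar{\mathbf x})+\bar{\mathbf x}^\top F(\mathbf x-\bar{\mathbf x})+\bar{\mathbf x}^\top F(\mathbf x'-\bar{\mathbf x})$$

now shows that $P^+=\{\mathbf x\in P:\bar{\mathbf x}^\top F(\mathbf x-\bar{\mathbf x})\ge0\}$ is $(F,0)$-admissible. By first-order optimality of $\bar{\mathbf x}$, we have $Q'\subseteq P^+$.

*Simplices.* By Carathéodory's theorem, $P$ is covered by at most $\binom{\lceil\lambda^cn\rceil}{n}=\lambda^{O(n)}$ simplices of dimension $n-1$ spanned by its generators. Whenever $\bar{\mathbf x}^\top F(\mathbf x-\bar{\mathbf x})$ takes strictly opposite signs at two vertices of a simplex, split the simplex at the zero on that edge. Both parts have one more vertex at which the function vanishes. So each simplex splits into at most $2^n$ simplices, on each of which the function does not change sign.

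The simplices contained in $P^+$ cover $Q'$ up to a null set. Their union is closed, so they cover $Q'$. □

**Corollary 4.1** *Fix $g>1$, and let $N_g(n)$ be the maximum of $N_g(C,B)$ over all instances of order $n$ that satisfy (2) with $\kappa=n$. Then*

$$\ln N_g(n)=\tfrac15\,n\ln n+O_g(n\ln\ln n).$$

**Proof.** Combine Theorem 1 with Theorem 2 for $\varepsilon=\min\{1,g-1\}$. □

The same argument gives $n^{n/5+o(n)}$ whenever $n\le\kappa\le\exp(n^{o(1)})$ and $1+n^{-o(1)}\le g\le n^{o(1)}$.

## 5 Conclusions

Under the convexity and conditioning assumptions (2) with $\kappa=n$, and at any fixed relative tolerance, the doubly nonnegative bound of [3] needs $n^{n/5+o(n)}$ simplices in the worst case. Consequently no simplicial branching rule based on this bound alone matches the worst-case growth of complete enumeration. By Theorem 1, the number of simplices remains $n^{\Omega(n)}$ even for a gap $g=n^\alpha$ with fixed $\alpha<1/3$.

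The results are asymptotic and do not conflict with good behaviour at moderate sizes. We have not determined the exact exponent for covers without overlaps, for indefinite numerators, or for higher levels of the copositive approximation hierarchies.
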